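\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\train}{\widehat{\mathcal{R}}}

\title{Depth Two Is Enough: Benign Overfitting of\\ Greedy Tree Boosting in the Proportional Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum $\ell_1$-norm interpolation of $n$ noisy samples with $p$ features has excess risk of order $\sigma^2/\log(p/n)$, which does not vanish when $p\asymp n$. Su, Li and Liu suggested that boosted decision trees inherit this penalty, and left the analysis of adaptively grown trees open. We analyze deterministic gradient boosting with greedy splits on independent binned features, with no subsampling and no penalty. We prove that it escapes the penalty for every fixed ratio $p/n$, including ratios below one. For CART trees of depth two, and for oblivious trees of any fixed depth at least two, boosting with a vanishing learning rate drives the training error on pure Gaussian noise to $o(1)$ while the excess risk stays $o(1)$. The same holds for every bounded signal that the early rounds learn, which for oblivious trees includes all bounded additive signals. In contrast, every ensemble of stumps that fits the noise has excess risk bounded away from zero. The proof shows that greedy growth attains, to first order, a counting bound on how fast noise can be fitted. Attaining this bound turns the training points with unusually small noise into a validation set.
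\end{abstract}

\section{Introduction}

Boosted trees often keep predicting well after their training error has fallen far below the noise level \cite{schapire,wyner}. The theory of \emph{benign overfitting} explains such behavior for linear models \cite{bartlett}, and it has been brought to boosting through the minimum $\ell_1$-norm interpolant over a fixed dictionary. For isotropic Gaussian features that interpolant has excess risk of order $\sigma^2/\log(p/n)$ \cite{wang,su}. It is therefore inconsistent when $p$ is proportional to $n$.

Su, Li and Liu \cite{su} ran XGBoost with trees of depth two on pure noise, for $2\le p/n\le30$. They regressed its risk on $1/\log(p/n)$ and proposed that adaptive trees pay the same penalty. They named a risk theory for such trees as an open problem. Three obstacles stand in the way.
\begin{itemize}
\item \textbf{No Variational Description:} A greedy tree commits to its root before it looks at any child. It need not be close to the best tree, and the ensemble is not known to solve any convex program.
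\item \textbf{Reuse of the Sample:} Every split of every tree depends on the same data. A deterministic algorithm supplies no fresh randomness, and it might return forever to a few roots whose good children are used up.
\item \textbf{A Dependent Dictionary:} The order $p^D$ trees of interest are built from only $p$ independent columns, so Gaussian comparison inequalities do not apply.
\end{itemize}
We address the resulting question: \textbf{\textit{can greedily grown trees fit the noise harmlessly at a dimension where linear learners cannot?}} The answer is yes.
\begin{itemize}
\item \textbf{Benign Overfitting of Greedy Trees:} Let $\delta$ be the sum of the learning rate, the normalized risk of the best early round, and a negative power of $\log n$. Boosting reaches training error $O(\sigma^2\delta)$ with excess risk $O(\sigma^2\delta^{1/3})$, for every fixed ratio $p/n$ (Theorem~\ref{thm:main}).
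\item \textbf{A Sharp Threshold in the Depth:} For bounded additive signals and a vanishing learning rate, boosted oblivious trees of fixed depth $D$ overfit benignly if and only if $D\ge2$. The same separation holds between stumps and CART trees of depth two on pure noise, and with additive signals on binary features (Theorem~\ref{thm:additive}).
\end{itemize}
Throughout, overfitting means that the training error tends to zero as $n\to\infty$. We do not control the limit of infinitely many rounds at fixed $n$.

\section{Related Work}

\subsection{Benign Overfitting in $\ell_1$ Geometry}
Lower bounds for sparse interpolants appear in \cite{muthukumar,chatterji}. Koehler et al.\ \cite{koehler} proved consistency of minimum-norm interpolants by pairing a sharp norm bound with sharp uniform convergence, and our proof has the same two-part outline. Wang, Donhauser and Yang \cite{wang} found the tight rate $\sigma^2/\log(p/n)$, and Li and Wei \cite{liwei} treated $p\asymp n$; see also \cite{kur}. These positive results use Gaussian designs. Barzilai and Shamir \cite{barzilai} show that they can fail for Rademacher designs. All these papers analyze the solution of a convex program or a class of interpolants. Least-squares boosting can behave differently from $\ell_1$ minimization even over a fixed dictionary \cite{vogt}, and we use no equivalence between the two.

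\subsection{Theory of Tree Boosting}
Consistency has been proved under early stopping \cite{zhangyu,buhlmann} or under control of the size of the tree class \cite{biau}. Randomized split selection leads to a differential equation \cite{dombry} or a kernel method \cite{ustimenko}. Ki and Guntuboyina \cite{ki} study least squares over the function class behind XGBoost. In the proportional regime, Liang and Sur \cite{liangsur} and Tiomoko \cite{tiomoko} give exact asymptotics for linear base learners. Wyner et al.\ \cite{wyner} argued informally that larger trees make overfitting harmless, and Kanoh \cite{kanoh} studies double descent in boosted trees. It is known that higher-degree terms absorb noise in kernel regression \cite{ghorbani}, where the estimator is linear in the labels. We know of no earlier proof that deterministic greedy trees of bounded depth overfit benignly when $p\asymp n$.

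\section{Preliminaries and Mathematical Setup}

\subsection{Notation}
We write $\ip fg$ and $\|f\|$ for the population $L^2$ inner product and norm. For $v,w\in\R^n$, put $\ip vw_n=n^{-1}\sum_iv_iw_i$, with norm $\|v\|_n$. The Euclidean norm is $|v|$. Inside $\ip\cdot\cdot_n$, a function stands for its vector of sample values, and products of vectors are entrywise. Put $L=\log n$. The positive constants $C,c$ may change between lines and depend only on the fixed parameters $B,D,F,\gamma$ below. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Data Generation Model}
\begin{assumption}[Binned Features in the Proportional Regime]\label{as}
Fix an even integer $B\ge2$ and constants $F\ge0$, $\gamma\ge1$. The inputs $x_1,\dots,x_n$ are independent and uniform on $\{1,\dots,B\}^p$, where $\gamma^{-1}\le p/n\le\gamma$. The labels are $y_i=f^*(x_i)+\epsilon_i$, where $\max_x|f^*(x)|\le F\sigma$ and the $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs.
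\end{assumption}
This covers independent continuous features, such as isotropic Gaussian ones, binned at their population quantiles. The training error and the excess risk are
\[
\train(f)=\|y-f\|_n^2,\qquad \risk(f)=\|f-f^*\|^2 .
\]

\subsection{Greedy Tree Boosting}
A \emph{split} $s=(a,j)$, with $1\le j<B$, asks whether feature $a$ is at most $j$. For a tree $T$, let $V_T$ be the space of functions that are constant on its leaves. The \emph{score} of $T$ for a residual $r$ is $\|h\|_n$, where $h\in V_T$ is the least-squares fit to $r$. Splits that do not divide a leaf are allowed, and ties are broken arbitrarily.

\begin{definition}[Greedy Trees]
The root is a single split (a \emph{stump}) of maximal score. A \emph{CART tree of depth $D=2$} then gives each side of the root its own best split, as in XGBoost \cite{xgboost}. An \emph{oblivious tree of depth $D$} adds $D-1$ further levels one at a time, as in CatBoost \cite{catboost}. Each level applies one split to all current leaves, chosen to maximize the score.
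\end{definition}

\begin{definition}[Gradient Boosting \cite{friedman}]
Start from $f_0=0$. In round $k$, grow a tree $T_k$ on the residual $r_k=y-f_k$, let $h_k\in V_{T_k}$ be the least-squares fit, and set $f_{k+1}=f_k+\nu h_k$. The number $\nu\in(0,1]$ is the learning rate.
\end{definition}

\section{Benign Overfitting of Greedy Trees}

We compare the late rounds with the best of the first $\sqrt n/\nu$ rounds. In those early rounds, boosting has not yet begun to fit the noise.

\begin{theorem}[Fitting the Noise Is Harmless]\label{thm:main}
Under Assumption~\ref{as}, let the base learner be the CART tree of depth two, or the oblivious tree of a fixed depth $D\ge2$. Let $n^{-\gamma}\le\nu\le1$, and let $k_0$ minimize $\risk(f_k)$ over $0\le k\le\sqrt n/\nu$. There are constants $C,c>0$ with the following property. Put
\[
\delta=\nu+\risk(f_{k_0})/\sigma^2+(\log n)^{-c}.
\]
With high probability there is a round $K\ge k_0$ such that
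\[
\train(f_K)\le C\sigma^2\delta
\qquad\text{and}\qquad
\max_{k_0\le k\le K}\risk(f_k)\le C\sigma^2\delta^{1/3}.
\]
In particular, for pure noise ($f^*=0$) this holds with $k_0=0$ and $\delta=\nu+(\log n)^{-c}$.
\end{theorem}

\begin{proof}[Proof Difficulties, Sketch, and Techniques]
Measure correlations in units of $\sigma/\sqrt n$. There are about $n^D$ oblivious trees, and about $n$ of them have correlation above $\Lambda\approx\sqrt{2(D-1)\log n}$ with a given noise vector. This count limits the speed at which any ensemble of moderate norm can fit noise. The proof has three steps.
\begin{itemize}
\item \textbf{Most roots always have good children.} The best children of a typical root achieve the value $\Lambda$. We show that the boosting path has polylogarithmic quadratic variation. A maximal inequality then shows that few roots are ever exhausted (Lemmas~\ref{lem:var} and~\ref{lem:children}).
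\item \textbf{Boosting does not stall.} Using a split as the root lowers its own score. A potential function shows that little time is spent at exhausted roots (Lemma~\ref{lem:obl}). For CART, a child split can restore the score of another root, and we obtain only a weaker statement (Lemma~\ref{lem:cart}). We compensate by giving each root its own value of $\Lambda$. A partly exhausted root has worse children, but such roots are rare, and the two effects cancel.
\item \textbf{Attaining the bound forces generalization.} The rows with $|\epsilon_i|\le\tau\sigma$ form a fraction of order $\tau$ of the sample but carry a fraction of order $\tau^3$ of the noise energy. The other rows therefore already confine the ensemble to a set of small Rademacher complexity. The low-noise rows are independent of that set, so they can validate it (Lemma~\ref{lem:valid}).
\end{itemize}
The full proof is in Appendix~\ref{app:main}.
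\end{proof}

\section{The Depth Threshold under Additive Signals}

A function is \emph{additive} if it is a sum of functions of single features. Every ensemble of stumps is additive, so stumps are the correctly specified learner for such signals. Nevertheless, it is the deeper trees that overfit benignly.

\begin{theorem}[Depth Two Succeeds and Depth One Fails]\label{thm:additive}
Under Assumption~\ref{as}, let $f^*$ be additive.
\begin{enumerate}
\item[(i)] Use oblivious trees of a fixed depth $D\ge2$. If $B=2$ or $f^*=0$, CART trees of depth two may be used instead. Let $\nu_n\to0$ with $\nu_n\ge n^{-\gamma}$, and put $\delta_n=\nu_n+(\log n)^{-c}$. Choose any tolerance $\theta_n\in[C\delta_n,1/2]$, and let $\hat k$ be the first round with $\train(f_{\hat k})\le\theta_n\sigma^2$. With high probability, $\hat k$ is finite and
\[
\risk(f_{\hat k})\le C\sigma^2\delta_n^{1/3}\longrightarrow0 .
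\]
\item[(ii)] With high probability, every ensemble of stumps $f$ with $\train(f)\le\sigma^2/4$ has $\risk(f)\ge c\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch and Techniques]
For (i) we bound the early risk. The danger is that a tree creates spurious interactions that no later root can see. A comparison of the two children shows that their total energy is $O(\nu)+o(1)$. Part (ii) holds because additive functions have only $O(n)$ degrees of freedom. See Appendix~\ref{app:additive}.
\end{proof}

\begin{remark}[Comparison with the XGBoost Experiment of \cite{su}]
That experiment uses pure noise, CART trees of depth two, no penalty, and bounded $p/n$. In our model of it, take any small training tolerance. The limiting risk at that tolerance is $O(\sigma^2\nu^{1/3})$ for all small $\nu$. Hence greedy splitting alone does not impose a floor of order $\sigma^2/\log(p/n)$. Our bounds are asymptotic and make no numerical prediction at $n=800$ and $\nu=0.1$.
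\end{remark}

\section{Conclusion and Discussion}

\subsection{Conclusion}
When $p\asymp n$, stumps cannot absorb noise harmlessly, but one more level of splits can. Depth provides the overparameterization, and greedy search exploits it to first order although it examines only $O(p)$ trees per round. No randomization is needed.

\subsection{Discussion: What Remains Open}
We have not analyzed the rounds after $K$. There the small remaining residual might concentrate on a few rows, and our lower bound on the scores no longer helps. CART trees of depth three or more are also open, because our path estimate uses the decomposition \eqref{eq:atoms}, which we have only at depth two. Finally, the count $p^D$ suggests that deep trees could overfit benignly when $p$ is a small power of $n$. We have not optimized the exponents $1/3$ and $c$.

\appendix

\section{Missing Proof of Theorem~\ref{thm:main}}\label{app:main}

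By scaling, take $\sigma=1$. Throughout, $n$ is large.

\subsection{The Design and a Single Round}

For a split $s=(a,j)$, let $u_s$ be the indicator that feature $a$ is at most $j$, standardized to mean zero and variance one. The median split gives $\chi_a=u_{(a,B/2)}\in\{\pm1\}$.

For a set $S$ of features, let $H_S$ be the span of products of mean-zero functions, one for each feature in $S$. The space $H_\emptyset$ consists of the constants. These spaces are orthogonal, and all our trees lie in $\mathcal H=\bigoplus_{|S|\le D}H_S$. Write $f_S$ for the component of $f$ in $H_S$. Fix a product orthonormal basis of $\mathcal H$; its elements are bounded by $C$. The symbols $\|f\|_1$ and $\|f\|_\infty$ denote norms of the \emph{coefficient vector} in this basis.

For $v\in\R^n$, define $v^\sharp\in\mathcal H$ by $\ip{v^\sharp}g=\ip vg_n$ for all $g\in\mathcal H$. For $f\in\mathcal H$, put $\Gamma f=f^\sharp-f$.

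\begin{lemma}\label{lem:design}
Let $\kappa=C\sqrt{L/n}$ and $\vartheta=CL^2/\sqrt n$. With high probability:
\begin{enumerate}
\item[(a)] If $\phi,\phi'$ are basis functions or $f^*$, then $|\ip\phi{\phi'}_n-\ip\phi{\phi'}|\le\kappa$ and $|\ip\epsilon\phi_n|\le\kappa$. Also $\max_i|\epsilon_i|\le L$, and $\|\epsilon\|_n^2$ and all $\|\epsilon u_s\|_n^2$ are within $\kappa$ of $1$.
\item[(b)] For all $f,g\in\mathcal H$,
$|\ip{\Gamma f}g|\le\vartheta(\|f\|_1\|g\|+\|f\|\|g\|_1)+\vartheta^2\|f\|_1\|g\|_1$.
\item[(c)] The matrix $\Phi=(u_s(x_i))_{i,s}$ has operator norm at most $C\sqrt n$, and $\sum_b\ip\epsilon{\chi_b}_n^2\ge p/(2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Bernstein's inequality and a union bound. In (c), $\Phi$ consists of $B-1$ blocks, each with independent, bounded, centered entries, which gives the norm bound. The second claim is Chebyshev's inequality given $\epsilon$.

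For (b) we use the restricted isometry theorem for bounded orthonormal systems \cite[Theorem 12.31]{foucart}. For a system of $N$ functions bounded by a constant, it states that if $0<\beta<1$ and $n\ge C\beta^{-2}q\log^4N$, then $|\|f\|_n^2-\|f\|^2|\le\beta\|f\|^2$ for all $q$-sparse $f$, except with probability $N^{-\log^3N}$. Put $\vartheta_0=CL^2/\sqrt n$ and $q_*=\lfloor\vartheta_0^{-2}/2\rfloor$. With high probability, $|\ip{\Gamma f}g|\le\vartheta_0\sqrt q\,\|f\|\|g\|$ for all $q\le q_*$ and all $q$-sparse $f,g$. Cut general $f,g$ into blocks of $q$ coefficients in decreasing order of size. This gives
\[
|\ip{\Gamma f}g|\le\vartheta_0\sqrt q\,\bigl(\|f\|+\|f\|_1/\sqrt q\bigr)\bigl(\|g\|+\|g\|_1/\sqrt q\bigr).
\]
Take $q$ to be the smaller of $q_*$ and $\lceil\max(\|f\|_1/\|f\|,\|g\|_1/\|g\|)^2\rceil$, and expand.
\end{proof}

All statements about the boosting path are made on this event. By (b),
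\begin{equation}\label{eq:norms}
\|f\|_n\le\|f\|+\vartheta\|f\|_1,\qquad \|f\|\le\|f\|_n+3\vartheta\|f\|_1 .
\end{equation}
Put $z_k=\sqrt n\,r_k^\sharp$, $G_k=\sqrt n\|h_k\|_n$ and $Y_k=\ip\epsilon{r_k}_n$. Then
\begin{equation}\label{eq:energy}
\|r_{k+1}\|_n^2=\|r_k\|_n^2-\nu(2-\nu)G_k^2/n,\qquad\text{so}\qquad\sum_k\nu G_k^2\le Cn .
\end{equation}
Let $P_T$ be the population projection onto $V_T$. For $g\in V_T$ we have $\|g\|_1\le C\|g\|$, so $\|g\|_n=(1+O(\kappa))\|g\|$. Hence the score of $T$ in round $k$ is $(1+O(\kappa))\|P_Tz_k\|/\sqrt n$, and
\begin{equation}\label{eq:step}
z_{k+1}=z_k-\nu\sqrt n\,h_k-\nu\sqrt n\,\Gamma h_k,\qquad
\|\sqrt n\,h_k-P_{T_k}z_k\|_1\le C\kappa G_k .
\end{equation}
Let $\rho_k$ be the norm of the projection of $z_k$ onto $\operatorname{span}(1,u_s)$, where $s$ is the root of $T_k$. Then $\rho_k\le2G_k$. Since the root is greedy, every other stump has projection at most $2\rho_k$. Stumps span each $H_{\{a\}}$, so
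\begin{equation}\label{eq:root}
\|(z_k)_S\|\le C\rho_k\qquad\text{whenever }|S|\le1 .
\end{equation}

For an oblivious tree, $V_T$ is a tensor product over features, so $V_T=\bigoplus_S(V_T\cap H_S)$. Fix a finite set of unit vectors in each $H_S$, called \emph{atoms}. It consists of the basis functions and an orthonormal basis of $V_T\cap H_S$ for each oblivious $T$. We make the same choice for all $S$ of the same size. In every round,
\begin{equation}\label{eq:atoms}
\sqrt n\,h_k=\sum_\phi c_\phi\phi\quad\text{over at most $C$ atoms, each with}\quad|c_\phi|+|\ip{z_k}\phi|\le CG_k .
\end{equation}
This is immediate for oblivious trees. For a CART tree with root $s$ and children $s_1,s_2$, the restrictions of $h_k$ to the two sides of $s$ lie in the spaces of the oblivious trees $(s,s_1)$ and $(s,s_2)$. Both trees score no more than $T_k$, so \eqref{eq:atoms} holds again.

For CART, let $\alpha\in(0,1/2]$ be the constant of Lemma~\ref{lem:cart}, which depends only on $B$. For oblivious trees let $\alpha=1/2$. Put
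\[
\eta=L^{-\alpha/16},\qquad\lambda_0=\lceil L^{\alpha/32}\rceil,\qquad\lambda_*=\lfloor\sqrt{2L}\rfloor-4 .
\]
Let $K_1$ be the first $k\ge k_0$ with $Y_k<\eta$ or $\max_b|\ip{z_k}{\chi_b}|<\eta$. The rounds $k_0\le k<K_1$ are called \emph{active}, and they satisfy $\rho_k\ge\eta/2$. The \emph{duration} of a set of rounds is $\nu$ times its size. From \eqref{eq:energy}, Cauchy--Schwarz and \eqref{eq:norms},
\begin{equation}\label{eq:apriori}
\nu K_1\le\frac{Cn}{\eta^2},\qquad\sum_{k<K_1}\nu G_k\le\frac{Cn}\eta,\qquad
\sum_{k<K_1}\|f_{k+1}-f_k\|_1\le\frac{C\sqrt n}\eta,\qquad\max_{k\le K_1}\|f_k\|\le L^C .
\end{equation}
In particular $\log K_1\le CL$.

\subsection{Finite Sets of Directions}

The splits of one feature are not orthogonal, and the next lemma deals with this. Its induction on subspaces is in the spirit of results on products of projections \cite{meshulam,kkm}.

\begin{lemma}\label{lem:finite}
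Let $\mathcal A$ be a finite set of unit vectors in a Euclidean space. The following hold with constants depending only on $\mathcal A$.
\begin{enumerate}
\item[(i)] If $x(t)$, $0\le t\le t_1$, is a unit-speed polygonal path whose segments are parallel to elements of $\mathcal A$, then $\|x(t_1)-x(0)\|^2\le C\int_0^{t_1}|\ip x{\dot x}|\,dt$.
\item[(ii)] For each $\Theta>0$ there is a $C\Theta$-Lipschitz function $U_\Theta$, with $|U_\Theta|\le C\Theta^2$, such that
\[
U_\Theta(x+v)\le U_\Theta(x)+\ip xv+\tfrac12\|v\|^2\quad\text{for all }v\in\operatorname{span}\{\phi\in\mathcal A:|\ip x\phi|\le\Theta\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ range over the spans of subsets of $\mathcal A$, with projections $P_V$. There are finitely many, so for $\phi\in\mathcal A$,
\begin{equation}\label{eq:adjoin}
\|P_{V+\R\phi}\,x\|\le C(\|P_Vx\|+|\ip x\phi|).
\end{equation}

(i) Call the integral $\theta^2$; we may assume $\theta>0$. Put $R=\theta+\|P_Vx(0)\|$. Start from $V=\{0\}$, and keep adjoining elements $\phi\notin V$ with $|\ip{x(0)}\phi|\le8R$, updating $R$ each time. By \eqref{eq:adjoin} the process ends with $R\le C\theta$.

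As long as the path stays within $7R$ of $x(0)$, segments along $\phi\notin V$ have $|\ip x\phi|\ge R$. Their total length is thus at most $\theta^2/R\le R$. So the component of $x$ orthogonal to $V$ moves by at most $R$, and
\[
\|P_Vx\|^2\le R^2+2\theta^2+2\cdot8R\cdot R\le19R^2 .
\]
Therefore $\|x-x(0)\|\le(2+\sqrt{19})R<7R$, and the path never reaches distance $7R$.

(ii) Choose $0=M_0<M_1<\cdots$ and put
$U_\Theta(x)=\min_V\{\frac12\|P_Vx\|^2-\Theta^2M_{\dim V}\}$.
Comparison with $\{0\}$ shows that a minimizer $V$ has $\|P_Vx\|^2\le2\Theta^2M_{\dim V}$. If the $M_d$ grow fast enough, \eqref{eq:adjoin} shows that $V$ contains every $\phi$ with $|\ip x\phi|\le\Theta$, because adjoining such a $\phi$ would lower the value. Using the same $V$ at $x+v$ gives
\[
U_\Theta(x+v)\le U_\Theta(x)+\ip{P_Vx}v+\tfrac12\|v\|^2\qquad\text{for every }v.
\]
This proves the inequality. Applied along a finely subdivided segment, it also proves the Lipschitz bound.
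\end{proof}

\subsection{Quadratic Variation of the Boosting Path}

For an interval of rounds $I=[i,j)$, write $\Delta_If=f_j-f_i$, and similarly for other sequences. The binary expansion of $k\le K_1$ divides $[0,k)$ into dyadic intervals, at most one at each of $CL$ scales. Call this family $\mathcal D(k)$. A given dyadic interval belongs to $\mathcal D(k)$ for a consecutive range of $k$, and these ranges are disjoint within one scale.

\begin{lemma}\label{lem:var}
For every family of disjoint intervals $I\subset[0,K_1)$, we have $\sum_I(\|\Delta_If\|^2+\|\Delta_Ir\|_n^2)\le L^C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:design}(b), duality and \eqref{eq:apriori}, for each dyadic $I$ we can write
\[
\Gamma\Delta_If=\zeta_I+\omega_I,\qquad\|\zeta_I\|_\infty\le L^C/\sqrt n,\qquad\|\omega_I\|\le\vartheta\|\Delta_If\|_1 .
\]
Summing over $I\in\mathcal D(k)$ gives $\Gamma f_k=\zeta_k+\omega_k$ with $\|\zeta_k\|_\infty\le L^C/\sqrt n$. As $k$ grows, each $\omega_I$ enters and leaves the sum at most once. Hence
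\[
\sum_{k<K_1}\|\omega_{k+1}-\omega_k\|\le2\sum_I\|\omega_I\|\le L^C .
\]
Let $\bar f$ be the projection of $f^*$ onto $\mathcal H$, and put $d_k=f_k-\bar f+\omega_k$. Then $\|d_k\|\le L^C$. Also $d_k+r_k^\sharp=y^\sharp-\bar f-\zeta_k$, whose coefficients are at most $L^C/\sqrt n$.

Join $d_k$ to $d_{k+1}$ by a polygonal path. First add the terms of $\nu h_k$ in \eqref{eq:atoms} one at a time. Then add $\omega_{k+1}-\omega_k$ one basis direction at a time. The first part contributes at most $C\nu G_k(G_k+L^C)/n$ to $\int|\ip d{\dot d}|$. By Cauchy--Schwarz, the second contributes at most $L^C\|\omega_{k+1}-\omega_k\|$. By \eqref{eq:energy} and \eqref{eq:apriori}, the whole integral is at most $L^C$.

Each segment moves a single component $d_S$. Apply Lemma~\ref{lem:finite}(i) to each $S$ and each interval of the given family, and sum. This gives $\sum_I\|\Delta_Id\|^2\le L^C$. Now use $\Delta_If=\Delta_Id-\Delta_I\omega$ for the first bound, and \eqref{eq:norms} for the second.
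\end{proof}

\subsection{Few Roots Are Ever Exhausted}

For $v\in\R^n$ and a split $s$, let $m_s(v)$ be the mean of the $D-1$ largest numbers $\sqrt n\,|\ip v{u_s\chi_b}_n|$, where $b$ ranges over the features other than that of $s$.

\begin{lemma}\label{lem:children}
With high probability, for each integer $1\le\lambda\le\lambda_*$ there is a linear map $\Xi_\lambda$ such that, for all $v\in\R^n$ and all splits $s$,
\[
m_s(v)\ge\lambda\ip\epsilon v_n-C\|v\|_n-|(\Xi_\lambda v)_s|,\qquad
|\Xi_\lambda v|^2\le L^Ce^{\lambda^2/2+2\lambda}\|v\|_n^2 .
\]
\end{lemma}

\begin{proof}
Divide the features into halves $J,J'$. By symmetry it suffices to treat splits on $J$. Condition on $\epsilon$ and the columns in $J$, assuming the parts of Lemma~\ref{lem:design} that involve only them. Put $W=2e^{\lambda^2/2+2\lambda}\le ne^{-\sqrt L}$.

\emph{Tilting.} Fix $s$ and let $\mu_i=\lambda\epsilon_iu_s(x_i)/\sqrt n$. Then $|\mu|^2=\lambda^2+o(1)$ and $\sum_i|\mu_i|^3=o(1)$. The product law on $\{\pm1\}^n$ with mean $\mu$ has density
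\[
\prod_i(1+\mu_i\chi_i)=\exp\bigl(\mu\cdot\chi-|\mu|^2/2+o(1)\bigr)
\]
with respect to the uniform law. Under this product law, $\mu\cdot\chi$ has mean $|\mu|^2$ and variance at most $|\mu|^2$. By Chebyshev's inequality, the density is at most $W/2$ with probability at least $1/2$. Let $Q_s$ be the product law conditioned on that event. Its density is at most $W$, and for all $v$,
\begin{equation}\label{eq:tilt}
\E_{Q_s}\bigl(v\cdot(\chi-\mu)\bigr)^2\le2|v|^2 .
\end{equation}
For $b\in J'$, let $w_{sb}$ be the density of $Q_s$ at the column $(\chi_b(x_i))_i$. Put
\[
q_s=\frac1{|J'|}\sum_{b\in J'}w_{sb}\,u_s\chi_b\in\R^n .
\]
The weights $w_{sb}/|J'|$ are each at most $1/D$. By Bernstein's inequality, with high probability they sum to at most $1+1/L$, for all $s$ and $\lambda$. Then $\sqrt n\ip v{q_s}_n\le(1+1/L)m_s(v)$. On the other hand, \eqref{eq:tilt} gives
\[
\sqrt n\ip v{\E q_s}_n\ge\lambda\ip v{\epsilon u_s^2}_n-C\|v\|_n .
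\]
The first claim follows with
\[
(\Xi_\lambda v)_s=\sqrt n\ip v{q_s-\E q_s}_n+\lambda\ip v{\epsilon(u_s^2-1)}_n .
\]

\emph{The norm bound.} The function $u_s^2-1$ is a bounded multiple of $u_s$. By Lemma~\ref{lem:design}(c), the second term has squared norm at most $L^C\|v\|_n^2$.

For the first term, the matrix with columns $q_s$ is a sum of independent matrices
\[
M_b=|J'|^{-1}\operatorname{diag}(\chi_b)\,\Phi_J\operatorname{diag}\bigl((w_{sb})_s\bigr),
\]
where $\Phi_J$ contains the splits on $J$. We have $\|M_b\|_{\rm op}\le CW/\sqrt n\le C\sqrt W$. Since $\E w_{sb}^2\le W$, we get $\sum_b\E|M_bv'|^2\le CW|v'|^2$ for all $v'$. By \eqref{eq:tilt},
\[
\sum_b\E|M_b^\top v|^2\le\frac W{|J'|}\sum_s\E_{Q_s}\bigl((vu_s)\cdot\chi\bigr)^2\le CWL|v|^2 .
\]
The matrix Bernstein inequality \cite{tropp} says that a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, whose two variance matrices have norm at most $\Sigma$, has norm above $t$ with probability at most $(d_1+d_2)\exp(-t^2/(2\Sigma+2Rt/3))$. So $\|\sum_b(M_b-\E M_b)\|_{\rm op}\le CL\sqrt W$, except with probability $n^{-2}$.
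\end{proof}

For $\lambda_0\le\lambda\le\lambda_*$, define the set of roots \emph{exhausted at level $\lambda$} by
\[
A_\lambda=\Bigl\{s:\max_{k\le K_1}|(\Xi_\lambda r_k)_s|>1\Bigr\}.
\]
We bound its size by the Rademacher--Menshov argument. Expand $r_k-r_0$ over $\mathcal D(k)$, use Cauchy--Schwarz, and apply Lemma~\ref{lem:var} at each scale:
\begin{equation}\label{eq:exhausted}
|A_\lambda|\le CL\Bigl(|\Xi_\lambda r_0|^2+\sum_{I\text{ dyadic}}|\Xi_\lambda\Delta_Ir|^2\Bigr)\le L^Ce^{\lambda^2/2+2\lambda}\le e^{(\lambda+3)^2/2}\le ne^{-\sqrt L}.
\end{equation}
We claim that if an active round has root $s\notin A_\lambda$, then
\begin{equation}\label{eq:gain}
G_k\ge\sqrt{D-1}\,\lambda Y_k-C .
\end{equation}
By Lemma~\ref{lem:children} it suffices to show $(1+C\kappa)G_k^2\ge(D-1)m_s(r_k)^2$. A CART tree could have used $\chi_b$ on both sides, for any $b$, which proves this for CART.

For an oblivious tree, let $T^j$ consist of its first $j$ levels. If $j\ge2$ and $b$ does not occur in $T^{j-1}$, then $u_s\chi_b$ is orthogonal to $V_{T^{j-1}}$. It lies in the space obtained by adding the median split of $b$. Greediness therefore gives
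\[
\ip{z_k}{u_s\chi_b}^2\le\|P_{T^j}z_k\|^2-\|P_{T^{j-1}}z_k\|^2+C\kappa G_k^2 .
\]
Match the $D-1$ features defining $m_s(r_k)$ with the levels $2,\dots,D$. A feature that occurs in the tree gets the level where it first occurs, and the others get the remaining levels. Sum the inequalities and use Cauchy--Schwarz.

\subsection{Boosting Does Not Stall}

The next two lemmas are deterministic on the event of Lemma~\ref{lem:design}, so the set $A$ may depend on the data. We say that a root is \emph{on} $A$ if it splits a feature in $A$.

\begin{lemma}[Oblivious Trees]\label{lem:obl}
Let $A$ be a set of at most $ne^{-\sqrt L}$ features. The active rounds with root on $A$ have duration at most $L^Cne^{-\sqrt L/2}$.
\end{lemma}

\begin{proof}
Put $N=|A|+1$ and $\Psi(z)=\sum_S(1+\|z_S\|^2)^{1/2}$, summed over $S=\emptyset$ and the singletons in $A$. This function is convex. Its gradient is $1$-Lipschitz and has norm at most $\sqrt N$. Write $\nabla_k=\nabla\Psi(z_k)$. For $g$ in the span of these $H_S$, we have $\|g\|_1\le C\sqrt N\|g\|$, so $\|g\|_n\le2\|g\|$ by \eqref{eq:norms}. By duality,
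\begin{equation}\label{eq:grad}
\Psi(z_0)\le C\sqrt{Nn},\qquad\|\Delta_I\nabla\|\le2\sqrt n\|\Delta_Ir\|_n .
\end{equation}
The projection $P_{T_k}$ preserves each $H_S$. So passing from $z_k$ to $z_k-\nu P_{T_k}z_k$ lowers each $\|z_S\|^2$ by at least $\nu\|(P_{T_k}z_k)_S\|^2$, and $\Psi$ does not increase. If the round is active with root on $A$, then by \eqref{eq:root} $\Psi$ drops by at least $c\nu\rho_k^2/(1+\rho_k)\ge c\nu\eta^2$.

Let $\mathsf T$ be the duration in question. By \eqref{eq:step} and convexity,
\[
\Psi(z_{k+1})\le\Psi(z_k-\nu P_{T_k}z_k)+C\nu\kappa G_k-\sqrt n\ip{\nabla_{k+1}}{\Gamma(f_{k+1}-f_k)} .
\]
Summing, and using \eqref{eq:apriori},
\[
c\eta^2\mathsf T\le L^C\sqrt{Nn}+\sqrt n\,\Bigl|\sum_{k<K_1}\ip{\nabla_{k+1}}{\Gamma(f_{k+1}-f_k)}\Bigr| .
\]
Expand $\nabla_{k+1}-\nabla_0$ over $\mathcal D(k+1)$. The sum becomes
$\ip{\nabla_0}{\Gamma f_{K_1}}+\sum_I\ip{\Delta_I\nabla}{\Gamma\Delta_{I'}f}$,
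where $I'=\{k<K_1:I\in\mathcal D(k+1)\}$. These intervals are disjoint within a scale. For $g=\nabla_0$ or $g=\Delta_I\nabla$, Lemma~\ref{lem:design}(b) gives
\[
\sqrt n\,|\ip g{\Gamma f}|\le L^C\sqrt N\,(\|f\|_1+\|f\|\|g\|).
\]
By \eqref{eq:apriori}, \eqref{eq:grad}, Cauchy--Schwarz and Lemma~\ref{lem:var}, the first term and each scale contribute at most $L^C\sqrt{Nn}$. Hence $\mathsf T\le L^C\sqrt{Nn}$.
\end{proof}

\begin{lemma}[CART Trees]\label{lem:cart}
There is $\alpha\in(0,1/2]$, depending only on $B$, with the following property. Let $A$ be a set of at most $n^{1/10}$ features, and suppose that $G_k\ge L^{1/4}$ in every active round whose root is not on $A$. Then the active rounds with root on $A$ have duration at most $Cn\eta^{-2}L^{-\alpha/4}$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto $\bigoplus_{S\subset A,\,|S|\le2}H_S$. Take $U_\Theta$ from Lemma~\ref{lem:finite}(ii), for the atoms of each $H_S$, and put
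\[
\Psi_\Theta(z)=\sum_{S\subset A,\,|S|\le2}U_\Theta(z_S),\qquad\Psi=\int_0^L\Psi_\Theta\,\Theta^{-1-\alpha}\,d\Theta .
\]
Then $|\Psi|\le CL^2n^{1/5}$, and $|\Psi(z+v)-\Psi(z)|\le CL\|\Pi v\|_1$. By Lemma~\ref{lem:design}(a), the coefficients of $\sqrt n\,\Gamma h_k$ are at most $C\kappa G_k$. So in \eqref{eq:step} we may drop the term with $\Gamma$, and we may use $\sqrt n\,h_k$ and $P_{T_k}z_k$ interchangeably. By \eqref{eq:apriori} the total error in $\Psi$ is at most $CLn^{1/5}\kappa n/\eta\le n^{4/5}$.

\emph{Root not on $A$.} By \eqref{eq:atoms} and Lemma~\ref{lem:finite}(ii), $\Psi_\Theta$ increases by at most $C\nu G_k\min(\Theta,G_k)$. So $\Psi$ increases by at most $C\nu G_k^{2-\alpha}\le C\nu G_k^2L^{-\alpha/4}$.

\emph{Root $s$ on $A$.} The space $V_{T_k}$ has an orthonormal basis $1,u_s,\psi_1,\psi_2$. Here $\psi_i$ is the normalized contrast of the child split $s_i$ within its node, and it is omitted if that split is trivial. Each $\psi_i$ is fixed by $\Pi$ if $s_i$ is on $A$, and annihilated otherwise. Thus $v=\Pi P_{T_k}z_k$ is an orthogonal projection of $z_k$. With $m=\|v\|$,
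\[
\ip{z_k}v=m^2,\qquad\eta/2\le\rho_k\le m\le2G_k .
\]
We claim that $v$ is a combination of atoms $\phi$ with $|\ip{z_k}\phi|\le C_1m$. For atoms with $|S|\le1$ this is \eqref{eq:root}. Other atoms arise only when $s_i$ splits another feature in $A$. If its node has probability $\pi$, then
\begin{equation}\label{eq:haar}
\psi_i=\sqrt\pi\,u_{s_i}\pm\sqrt{1-\pi}\,u_su_{s_i}.
\end{equation}
Since $|\ip{z_k}{\psi_i}|\le m$ and $1-\pi\ge1/B$, the claim follows for the atom $u_su_{s_i}$.

By Lemma~\ref{lem:finite}(ii), the move $-\nu v$ changes $\Psi_\Theta$ by at most $-\nu m^2/2$ if $\Theta\ge C_1m$, and by at most $C_2\nu m\Theta$ otherwise. Here $C_1,C_2\ge1$ depend only on $B$. So $\Psi$ changes by at most
\[
\nu m^2(C_1m)^{-\alpha}\Bigl(2C_1C_2-\frac1{2\alpha}\Bigr)+\frac{\nu m^2L^{-\alpha}}{2\alpha}.
\]
This bound is also valid when $C_1m>L$. Choose $\alpha$ by $1/(2\alpha)=2C_1C_2+C_1$. The change is then at most
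\[
-\nu m^{2-\alpha}+C\nu G_k^2L^{-\alpha}\le-\nu\eta^2/4+C\nu G_k^2L^{-\alpha}.
\]
Sum over all active rounds and use \eqref{eq:energy}.
\end{proof}

\subsection{The Counting Bound and Low-Noise Validation}

We assign a \emph{price} $\Lambda(T)$ to each tree. For oblivious trees, the only admissible price is the constant $\sqrt{2(D-1)L}+1$. For CART, a price is admissible if
\[
\Lambda(T)=\lambda(s)+3\log L,
\]
where $s$ is the root of $T$, and $\lambda(\cdot)$ is an integer-valued function with
\begin{equation}\label{eq:admissible}
\lambda_0-1\le\lambda(s)\le\lambda_*,\qquad\#\{s:\lambda(s)=j\}\le e^{(j+4)^2/2}\quad\text{for }j<\lambda_* .
\end{equation}
Let $\mathcal K$ be the set of pairs $(g,t)$, with $0\le t\le2$, such that
\[
g=\sum_jg_j,\qquad g_j\in V_{T_j},\qquad\sum_j\Lambda(T_j)\|g_j\|\le t\sqrt n
\]
for some finite list of trees and some admissible price. The set $\mathcal K$ does not depend on the data. For $\xi\in\R^n$, let $\Omega(\xi)$ be the smallest nonnegative number such that
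\begin{equation}\label{eq:omega}
\ip\xi g_n\le t\|\xi\|_n+\Omega(\xi)\|g\|\qquad\text{for all }(g,t)\in\mathcal K .
\end{equation}

\begin{lemma}[Counting Bound]\label{lem:count}
If $\xi$ is deterministic, $\max_i|\xi_i|\le L$ and $1/2\le\|\xi\|_n\le2$, then
$\E\,\Omega(\xi)\le|\ip\xi1_n|+e^{-c(\log L)^2}$.
\end{lemma}

\begin{proof}
Let $z$ be $\sqrt n\,\xi^\sharp/\|\xi\|_n$ with its constant component removed. For a mean-zero unit vector $g$ in some $V_T$, Bernstein's inequality gives
\begin{equation}\label{eq:tail}
\mathbb P(|\ip zg|>q)\le3e^{-q^2/2}\qquad(0\le q\le L).
\end{equation}
Hoeffding's inequality gives $\E\|z\|_\infty^2\le CL$. For each admissible price, we will delete at most $N$ components $z_S$ so that the remainder $z'$ has $\|P_Tz'\|\le\Lambda(T)$ for all $T$. The random number $N$ will not depend on the price. Then
\[
\Omega(\xi)\le|\ip\xi1_n|+C\|z\|_\infty\sqrt{N/n},
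\]
so it suffices to show $\E N\le ne^{-c(\log L)^2}$.

\emph{Oblivious trees.} Call $T$ bad if $\|P_Tz\|>\Lambda$. Delete $z_S$ whenever $S$ is contained in the features of a bad tree. Each $P_T$ preserves each $H_S$, so deletion does not increase $\|P_Tz\|$, and it makes this norm zero for bad trees. By \eqref{eq:tail} and a $1/L$-net of a sphere of bounded dimension, a tree is bad with probability at most $L^Ce^{-\Lambda^2/2}$. There are at most $(Bp)^D$ trees, so $\E N\le L^Cne^{-\sqrt{2L}}$.

\emph{CART trees.} Delete $z_{\{a\}}$ if its norm exceeds $\log L$. Delete $z_{\{a,b\}}$ if there are splits $s$ on $a$ and $s'$ on $b$ with $|\ip z{u_su_{s'}}|>\lambda(s)+6$. The two nodes of a tree have probabilities that sum to one. So by \eqref{eq:haar} and Cauchy--Schwarz, the degree-two part of $g\in V_T$ is $c_1u_su_{s_1}+c_2u_su_{s_2}$ with $|c_1|+|c_2|\le\|g\|$. Here $c_i=0$ if $s_i$ splits the feature of $s$. Hence
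\[
|\ip{z'}g|\le(\sqrt3\log L+\lambda(s)+6)\|g\|\le\Lambda(T)\|g\| .
\]
By \eqref{eq:tail}, the expected number of deleted singletons is at most $ne^{-c(\log L)^2}$. The expected number of pairs $(s,s')$ above the threshold $\lambda_*+6\ge\sqrt{2L}+1$ is at most $Cne^{-\sqrt{2L}}$.

For $j<\lambda_*$, let $d_j(s)$ count the other features $b$ that have a split $s'$ with $|\ip z{u_su_{s'}}|>j+6$. Except with probability $n^{-10}$, the column of $s$ satisfies $\|\xi u_s\|_n^2\le(1+L^3/\sqrt n)\|\xi\|_n^2$. Given such a column, the features $b$ contribute independently, each with probability at most $Ce^{-(j+6)^2/2}$ by Bernstein's inequality. A Chernoff bound then gives
\[
\E\max_sd_j(s)\le C\bigl(ne^{-(j+6)^2/2}+L\bigr).
\]
By \eqref{eq:admissible}, the roots with $\lambda(s)=j$ cause at most $e^{(j+4)^2/2}\max_sd_j(s)$ deletions, whatever the price. This has mean at most $Cne^{-2j}+CLne^{-\sqrt L}$. Sum over $j\ge\lambda_0-1$.
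\end{proof}

\begin{lemma}[Low-Noise Validation]\label{lem:valid}
With high probability the following holds for every power of two $\tau\in[1/L,c]$. If $(g,t)\in\mathcal K$ and $\|g-t\epsilon\|_n\le\tau^3$, then $\|g\|\le C\tau$.
\end{lemma}

\begin{proof}
There are $O(\log L)$ values of $\tau$, so a failure probability $O(1/L)$ for each is enough. Let $\mathcal V=\{i:|\epsilon_i|\le\tau\}$, and let $\epsilon'$ be $\epsilon$ with its entries in $\mathcal V$ set to zero. Except with probability $O(1/L)$,
\[
|\mathcal V|\asymp\tau n,\qquad\|\epsilon'\|_n^2=1+O(\tau^3),\qquad|\ip{\epsilon'}1_n|\le L^{-4},\qquad\max_i|\epsilon_i|\le L .
\]
Condition on such an $\epsilon$. Every pair in the statement belongs to
\[
\mathcal K'=\{(g,t)\in\mathcal K:\ip{\epsilon'}g_n\ge t-C\tau^3\}.
\]
This set does not depend on the inputs $x_i$ with $i\in\mathcal V$.

Let $\varsigma$ have independent random signs on $\mathcal V$ and zeros elsewhere, and put $\xi=\epsilon'+\tau\varsigma$. Then $\|\xi\|_n=1+O(\tau^3)$, and Lemma~\ref{lem:count} gives $\E\,\Omega(\xi)\le CL^{-4}$. By Markov's inequality, except with probability $C/L$, the inputs outside $\mathcal V$ are such that the conditional mean of $\Omega(\xi)$ is at most $L^{-3}\le\tau^3$. Condition on such inputs. For $(g,t)\in\mathcal K'$, \eqref{eq:omega} gives
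\[
\tau\ip\varsigma g_n=\ip\xi g_n-\ip{\epsilon'}g_n\le C\tau^3+\Omega(\xi)\|g\| .
\]
Let $\mathcal G=\{g/\|g\|:(g,t)\in\mathcal K',\ \|g\|\ge M\tau\}$, for a large constant $M$. If $\mathcal G$ is empty, we are done. Otherwise
\begin{equation}\label{eq:rad}
\E\sup_{\tilde g\in\mathcal G}\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\varsigma_i\tilde g(x_i)\le\frac CM+C\tau .
\end{equation}

We finish with Mendelson's small-ball method \cite{mendelson}. Hypercontractivity on finite product spaces \cite[Chapter 10]{odonnell} gives $\E g^4\le C\|g\|^4$ for $g\in\mathcal H$. By the Paley--Zygmund inequality, $\E\min(|\tilde g|,1)\ge c_0$ for all unit $\tilde g\in\mathcal H$, where $c_0>0$ is a constant. Choose $M$ large and $c$ small, so that \eqref{eq:rad} is at most $c_0/8$. Symmetrization, contraction and the bounded differences inequality show that, except with probability $e^{-c|\mathcal V|}$,
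\[
\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\min(|\tilde g(x_i)|,1)\ge\frac{c_0}2\qquad\text{for all }\tilde g\in\mathcal G .
\]
So a pair in the statement either has $\|g\|<M\tau$, or satisfies
\[
\frac{c_0}2\|g\|\le\frac1{|\mathcal V|}\sum_{i\in\mathcal V}|g(x_i)|\le2\tau+\tau^3\sqrt{n/|\mathcal V|}\le C\tau .\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}

Work on the events of Lemmas~\ref{lem:design}, \ref{lem:children} and~\ref{lem:valid}. By Lemma~\ref{lem:count} and Markov's inequality, we may also assume $\Omega(\epsilon)\le e^{-c(\log L)^2}$. We have $\risk(f_{k_0})\le F^2$. If $\delta$ exceeds a small constant, the theorem holds with $K=k_0$, so assume that it does not.

\paragraph{The starting point.}
Put $e=f^*-f_{k_0}$ and $\risk_0=\|e\|^2$. By \eqref{eq:energy}, $\|f_{k_0}\|_1\le C\sqrt{\nu k_0}\le Cn^{1/4}$. Also $\|f_{k_0}\|\le2F$. Lemma~\ref{lem:design}(a,b) gives
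\begin{equation}\label{eq:start}
\|e\|_n^2=\risk_0+O(n^{-1/5}),\qquad\ip\epsilon e_n=O(n^{-1/5}),\qquad\|r_{k_0}\|_n^2=1+\risk_0+O(n^{-1/5}).
\end{equation}

\paragraph{The clock.}
For CART, let $\lambda(s)$ be the largest $j\in[\lambda_0,\lambda_*]$ with $s\notin A_j$, or $\lambda_0-1$ if there is none. If $\lambda(s)=j<\lambda_*$, then $s\in A_{j+1}$. So this price is admissible, by \eqref{eq:exhausted}. For both kinds of tree, put
\[
g_k=f_k-f_{k_0},\qquad t_k=\frac1{\sqrt n}\sum_{k_0\le j<k}\nu\Lambda(T_j)\|h_j\| .
\]
The increments satisfy
\[
t_{k+1}-t_k=(1+O(\kappa))\,\nu\Lambda(T_k)G_k/n\le C\kappa .
\]
Let $K$ be the smaller of $K_1$ and the first $k$ with $t_k\ge1$. For $k_0\le k\le K$ we have $(g_k,t_k)\in\mathcal K$ and $r_k=\epsilon+e-g_k$. By \eqref{eq:omega}, \eqref{eq:apriori} and \eqref{eq:start},
\begin{equation}\label{eq:Y}
Y_k\ge1-t_k-1/L .
\end{equation}

\paragraph{Irregular rounds.}
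Call an active round \emph{irregular} if its root lies in $A_{\lambda_*}$ (oblivious trees) or has $\lambda(s)=\lambda_0-1$ (CART). In all other active rounds, \eqref{eq:gain} gives
\begin{equation}\label{eq:regular}
G_k\ge\Lambda(T_k)(Y_k-L^{-c}).
\end{equation}
By \eqref{eq:energy} and Cauchy--Schwarz, a set of rounds of duration $\mathsf T$ and price at most $\Lambda$ advances the clock by at most $C\Lambda\sqrt{\mathsf T/n}$. For oblivious trees, \eqref{eq:exhausted} and Lemma~\ref{lem:obl} show that irregular rounds advance it by at most $L^Ce^{-\sqrt L/4}$.

For CART, let $\lambda_1=\lfloor\sqrt L/4\rfloor$, and let $A$ be the set of features of the splits in $A_{\lambda_1}$. Then $|A|\le n^{1/10}$ by \eqref{eq:exhausted}. Active rounds with root not on $A$ have $G_k\ge\lambda_1\eta-C\ge L^{1/4}$. Irregular roots lie in $A_{\lambda_1}$, so Lemma~\ref{lem:cart} bounds their duration by $CnL^{-\alpha/8}$. Their price is at most $C\lambda_0$, so they advance the clock by at most $CL^{-\alpha/32}$.

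\paragraph{The residual stays parallel to the noise.}
In a regular round before $K$, \eqref{eq:Y} and \eqref{eq:regular} give
\[
\nu G_k^2/n\ge(t_{k+1}-t_k)(1-t_k-CL^{-c}).
\]
A left Riemann sum of the decreasing function $1-t$ dominates its integral. Irregular rounds account for at most $CL^{-c}$ of that sum. Hence, for $k_0\le k\le K$,
\[
\sum_{k_0\le j<k}\nu G_j^2/n\ge t_k-t_k^2/2-CL^{-c}.
\]
Take the exponent in the definition of $\delta$ to be at most this $c$, and at most $\alpha/8$. By \eqref{eq:energy} and \eqref{eq:start},
\[
\|r_k\|_n^2\le1+\risk_0-(2-\nu)(t_k-t_k^2/2)+CL^{-c}\le(1-t_k)^2+C\delta .
\]
Combining this with \eqref{eq:Y} and $t_k\le1+C\kappa$,
\begin{equation}\label{eq:parallel}
\|r_k-(1-t_k)\epsilon\|_n^2=\|r_k\|_n^2-2(1-t_k)Y_k+(1-t_k)^2\|\epsilon\|_n^2\le C\delta .
\end{equation}

\paragraph{Excess risk.}
By \eqref{eq:start} and \eqref{eq:parallel}, $\|g_k-t_k\epsilon\|_n\le C\sqrt\delta$. Lemma~\ref{lem:valid}, with $\tau\asymp\delta^{1/6}$, gives $\|g_k\|\le C\delta^{1/6}$. So $\risk(f_k)\le2\risk_0+2\|g_k\|^2\le C\delta^{1/3}$ for all $k_0\le k\le K$.

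\paragraph{Training error.}
It remains to show $|1-t_K|\le C\sqrt\delta$. This is clear if $t_K\ge1$. Otherwise $K=K_1$. If $Y_K<\eta$, the bound follows from \eqref{eq:Y}, since $\eta\le\sqrt\delta$. In the remaining case, $|\ip{z_K}{\chi_b}|<\eta$ for all $b$. Lemma~\ref{lem:design}(c) and \eqref{eq:parallel} then give
\[
\eta\sqrt{p/n}\ge\Bigl(\sum_b\ip{r_K}{\chi_b}_n^2\Bigr)^{1/2}\ge(1-t_K)\sqrt{p/(2n)}-C\sqrt\delta ,
\]
and the bound follows again. Thus $\train(f_K)\le C\delta$. \qed

\section{Missing Proof of Theorem~\ref{thm:additive}}\label{app:additive}

We keep the notation of Appendix~\ref{app:main}, with $\sigma=1$.

\paragraph{Part (i).}
It suffices to prove $\risk_0\le C(\nu+L^{-1/2})$. Indeed, Theorem~\ref{thm:main} then gives $\hat k\le K$. The training error is nonincreasing, so \eqref{eq:start} gives $\hat k>k_0$. The case $f^*=0$ is trivial.

The oscillation of an additive function is the sum of the oscillations of its terms, so $\|f^*\|_1\le C$. Put $e_k=f^*-f_k\in\mathcal H$, and consider the rounds $k\le n^{1/4}/\nu$. By \eqref{eq:energy} and Lemma~\ref{lem:design}(a),
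\begin{equation}\label{eq:early}
\|e_k\|_1\le C+\sum_{j<k}\nu\|h_j\|_1\le C\sqrt{1+\nu k},\qquad\|r_k^\sharp-e_k\|_\infty\le C\kappa n^{1/8}.
\end{equation}
Let $Q$ project onto the components with $|S|\ge2$. We claim that
\begin{equation}\label{eq:sign}
\ip{r_k^\sharp}{Qh_k}\ge-C\sqrt\kappa\,\|h_k\|^2 .
\end{equation}
By \eqref{eq:step}, we may replace $h_k$ on the left by $P_{T_k}r_k^\sharp$. For oblivious trees, $Q$ commutes with $P_{T_k}$, so the resulting expression is nonnegative.

For CART with $B=2$, let $a$ be the feature of the root. Put $\beta_b^\pm=\ip{r_k^\sharp}{(1\pm\chi_a)\chi_b}/\sqrt2$ for $b\ne a$, and $\beta_a^\pm=0$. If the two children split $b$ and $b'$, then
\[
\ip{r_k^\sharp}{QP_{T_k}r_k^\sharp}=\tfrac12\bigl[\beta_b^+(\beta_b^+-\beta_b^-)+\beta_{b'}^-(\beta_{b'}^--\beta_{b'}^+)\bigr].
\]
Each child could have used the split of the other. So $|\beta_b^-|\le|\beta_{b'}^-|$ and $|\beta_{b'}^+|\le|\beta_b^+|$, up to errors $C\sqrt\kappa\|h_k\|$. The expression is therefore at least $\frac12(|\beta_b^+|-|\beta_{b'}^-|)^2-C\sqrt\kappa\|h_k\|^2$. This proves \eqref{eq:sign}.

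We have $Qe_0=0$ and
\[
\|Qe_{k+1}\|^2=\|Qe_k\|^2-2\nu\ip{e_k}{Qh_k}+\nu^2\|Qh_k\|^2 .
\]
Sum this identity, using \eqref{eq:early}, \eqref{eq:sign} and $\sum_k\nu\|h_k\|^2\le C$. For all the rounds under consideration,
\[
\|Qe_k\|^2\le C(\nu+\sqrt\kappa+\kappa n^{1/4}).
\]
By \eqref{eq:root} and \eqref{eq:early}, the rest of the error satisfies
\[
\|e_k-Qe_k\|^2\le\|e_k\|_1\|e_k-Qe_k\|_\infty\le C\sqrt{1+\nu k}\,\|h_k\|+C\kappa n^{1/4}.
\]
We conclude with a pigeonhole argument like that of Jones \cite{jones}. Over these rounds, $\sum_k\nu/(1+\nu k)\ge cL$, while $\sum_k\nu\|h_k\|^2\le C$. So some round has $(1+\nu k)\|h_k\|^2\le C/L$. In that round $\|e_k\|^2\le C(\nu+L^{-1/2})$.

\paragraph{Part (ii).}
The function $g=f-f^*$ is additive. So $g=c_\emptyset+\sum_sc_su_s$ with $c_\emptyset^2+\sum_sc_s^2\le C\|g\|^2$, and Lemma~\ref{lem:design}(c) gives $\|g\|_n\le C\|g\|$. On the other hand,
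\[
\|g\|_n\ge\|\epsilon\|_n-\|y-f\|_n\ge\tfrac12-\kappa .
\]
Hence $\risk(f)=\|g\|^2\ge c$. \qed

\end{document}
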